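# Convergence and Failure of Stochastic Learning in the Single-Cell Discrete Power Control Game

Claude

*Autonomous unpublished manuscript*

**Abstract—** Xing and Chandramouli proposed a reward-inaction algorithm, DSLPC-I, with which wireless terminals learn discrete power levels from their own utilities. We ask whether it finds a Nash equilibrium when there are many users, levels and equilibria. For a single cell with static channels, the answer depends on the spreading gain. Suppose that no user is ever indifferent between adjacent levels, and that the gain is at least $C_0\ln(2R)$. Here $R$ is the dynamic range, and $C_0$ depends only on the frame length and on bounds for the level spacing. Then, for any number of users and from almost every start, DSLPC-I settles on a pure Nash equilibrium, with an error probability exponentially small in the inverse step size. Without a condition on the gain, the conclusion is false. For all sufficiently long frames we construct a three-user cell and an open set of starts from which the algorithm settles on a non-equilibrium, with probability tending to one as the step size vanishes.

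**Index Terms—** Game theory, learning automata, power control, replicator dynamics, strategic complements.

## I. INTRODUCTION

In the energy-efficient power control game, each terminal maximizes the number of bits it delivers per joule. With continuous powers the equilibrium is unique [2]. Real transmitters have finitely many levels, and quantization can destroy both uniqueness and the convergence of the usual iterations [1], [3]. Xing and Chandramouli [1] therefore let each terminal run a learning automaton, and announced convergence to a stable Nash equilibrium. Their convergence arguments concern two users with two levels, or games with a single pure equilibrium. For the general game they rely on simulation.

For small step sizes the automata follow the replicator dynamics [4]. Global convergence of these dynamics is known when the expected payoffs admit a potential [4]–[6]. For general games, recent work certifies parts of individual basins of attraction [7].

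The power control game has ordinal strategic complements in the sense of Milgrom and Shannon [8]. Since the replicator dynamics eliminate iteratively dominated strategies [9], play is eventually confined between the extreme equilibria. This leaves open what happens between them. The convergence theory for supermodular games [11], [12] concerns stochastic fictitious play. It rests on cooperative systems [10] and needs the gain from a higher action to *increase* with the others' actions. That fails here, because under heavy interference both levels lose their packets and the gain falls back to zero. Berger [13] needs only ordinal complements, but treats two-player fictitious play with diminishing returns.

We prove two results for the static single-cell model of [1], with the algorithm unchanged.

- **Convergence (Theorem 1).** In a game without ties, DSLPC-I finds a pure equilibrium from almost every start, with probability tending to one as the step size vanishes, provided the spreading gain is at least $C_0\ln(2R)$. The constant depends only on the frame length and the level spacing. The number of users, path gains, noise power and number of equilibria are unrestricted.
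- **Failure (Theorem 2).** With three users, at most four levels each and very long frames, DSLPC-I can settle on a non-equilibrium with probability tending to one, from an open set of starts. Thus Theorem 1 of [1] is false even in the limit of small step sizes.

The first proof shows that every orbit eventually leaves each user at most two adjacent levels, on which the dynamics are cooperative. It then combines an order argument in the spirit of [10] with three known ideas: volume preservation [15], the link between replicator dynamics and fictitious play [16], and the termination of fictitious play under an ordinal potential [13]. Our potential is of the aggregative type in [14]. The second proof locates in the power control game a volume-preserving bifurcation studied by Broer [17], and applies a stability theorem of Rüssmann and Herman [18], [19].

Section II recalls the algorithm and Section III describes the game. Sections IV and V prove the two theorems. Section VI concludes.

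## II. MATHEMATICAL PRELIMINARIES

Consider a finite game with positive utilities $u_i$, in which user $i$ has levels $1,\dots,m_i$. In slot $n$, the users independently draw levels $a_i(n)$ from probability vectors $X_i(n)$. DSLPC-I with step size $b\in(0,1)$ is

$$X_i(n+1)=X_i(n)+b\,\frac{u_i(\mathbf a(n))}{\max_{l\le n}u_i(\mathbf a(l))}\,\big(\mathbf e_{a_i(n)}-X_i(n)\big),\tag{1}$$

where $\mathbf e_a$ is a unit vector. The running maximum is the normalization used in [1]. A start is *interior* if all its probabilities are positive.

Put $r_i=u_i/\max u_i$, extended multilinearly, and let $r_{\min}>0$ be the least reward. Once every profile has been played, the mean increment of (1) is $b$ times the replicator field

$$\dot x_{ia}=x_{ia}\big(r_i(a,x_{-i})-r_i(x)\big).\tag{2}$$

A *rung* $k=(i,a)$ joins levels $a$ and $a+1$ of user $i$. In the coordinates $z_k=\ln(x_{i,a+1}/x_{ia})$, (2) reads

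$$\dot z_k=r_i(a+1,x_{-i})-r_i(a,x_{-i}).\tag{3}$$

The right side is bounded and does not involve user $i$'s own coordinates. Hence the flow preserves Lebesgue measure in $z$. Increasing the ratios of consecutive probabilities raises a distribution in the likelihood ratio order, and so raises the mean of every increasing function.

***Lemma 1:*** Fix an interior start, and let $x(t)$ solve (2) from it.

(a) Almost surely $\mathbf a(n)$ is eventually constant. We say that the algorithm is *absorbed* at that profile.

(b) Fix $t,\delta>0$ and put $n=\lfloor t/b\rfloor$. For some $\nu>0$ and all small $b$, with probability at least $1-e^{-\nu/b}$, every profile is played before slot $n$ and $|X(n)-x(t)|\le\delta$.

(c) If $x(t)$ converges to a strict Nash equilibrium, then for some $\nu>0$ and all small $b$ the algorithm is absorbed there with probability at least $1-e^{-\nu/b}$.

The arguments are standard and are given in the Appendix.

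## III. PROBLEM FORMULATION

### A. The Discrete Power Control Game

There are $N$ users and one base station with noise power $\sigma^2>0$. User $i$ has path gain $h_i>0$ and powers $0<p_{i1}<\dots<p_{im_i}$, received as $q_{ia}=h_ip_{ia}$. At a profile $\mathbf a$, write

$$T=\sigma^2+\sum_jq_{ja_j},\qquad I_i=T-q_{ia_i}.$$

Up to a constant factor, the utility of [1], [2] is

$$u_i(\mathbf a)=\frac{f(Gq_{ia_i}/I_i)}{p_{ia_i}},\qquad f(\gamma)=(1-e^{-\gamma/2})^M.\tag{4}$$

Here $G$ is the spreading gain and $M\ge2$ is the frame length.

The elasticity of $f$ decreases strictly from $M$ to $0$. So $f(\gamma)/\gamma$ is strictly unimodal, with peak at some $\gamma^*$. Set

$$\eta=\gamma^*/G,\qquad s_{ia}=q_{ia}/\eta,\qquad F(\xi)=f(\gamma^*\xi),\qquad U(s,I)=F(s/I)/s.$$

Then $u_i$ is a positive multiple of $U(s_{ia_i},I_i)$. The function $U$ decreases in $I$, is strictly unimodal in $s$ with peak at $s=I$, and satisfies $U\le\min(1/s,1/I)$.

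### B. Thresholds

For $k=(i,a)$ put $D_k(I)=s_{ia}\,[U(s_{i,a+1},I)-U(s_{ia},I)]$. Then (3) becomes

$$\dot z_k=\kappa_k\,\mathbb E D_k(I_i),\tag{5}$$

with constants $\kappa_k>0$. The expectation is under the product distribution $x(t)$.

***Lemma 2:*** $D_k$ has a unique zero $\theta_k\in(s_{ia},s_{i,a+1})$, the *threshold* of $k$. It is negative below $\theta_k$ and positive above.

Suppose that all ratios $p_{i,a+1}/p_{ia}$ lie in $[\lambda,\Lambda]$, where $\lambda>1$. There are $C,c>0$ and $c_0\in(0,1)$, depending only on $M,\lambda,\Lambda$, such that, with $\Delta_k(w)=D_k(\theta_kw)$:

(a) $|\Delta_k|,|\Delta_k'|,|\Delta_k''|\le C$;

(b) $\Delta_k'>0$ on $(0,1+c_0]$, and $\Delta_k'\ge c$ on $[1/(4\Lambda),1+c_0]$;

(c) $\Delta_k(w)\ge c\,(w-1)w^{-M-1}$ for $w\ge1$;

(d) consecutive thresholds of a user differ by a factor of at least $1+c_0$.

*Proof:* With $s=s_{ia}$ and $\rho=s_{i,a+1}/s$,

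$$D_k'(I)=sI^{-2}\,[F'(s/I)-F'(\rho s/I)].$$

The elasticity of $f'$ is $(M-1)\frac{\gamma/2}{e^{\gamma/2}-1}-\frac\gamma2$, which decreases strictly. Hence $F'(\rho\xi)/F'(\xi)$ decreases strictly from $\rho^{M-1}$ to $0$. It follows that $D_k$ first increases from $1/\rho-1$ and then decreases to $0$. It therefore has one zero, strictly before its peak. Unimodality of $U$ gives $D_k(s)<0<D_k(\rho s)$.

Both $\theta_k/s$ and $\Delta_k$ depend only on $M$ and $\rho$, and smoothly on $\rho$. The derivatives of $\Delta_k$ vanish as $w\to0$. At infinity, $\Delta_k$ is analytic in $1/w$, and its leading term is a positive multiple of $(\rho^{M-1}-1)w^{-M}$. Compactness of $[\lambda,\Lambda]$ gives (a)–(d). ∎

***Definition 1:*** The game has *no ties* if $I_i(\mathbf a)\ne\theta_k$ for every user $i$, rung $k$ of $i$, and profile $\mathbf a$.

With the other parameters fixed, this excludes finitely many values of $\sigma^2$.

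***Definition 2:*** A profile $\beta$ is *supported* if $\theta_{(i,\beta_i-1)}<I_i(\beta)$ whenever $\beta_i>1$.

***Lemma 3:*** In a game without ties, the following hold along (2) for all sufficiently small $\delta>0$.

(a) If $\beta$ is supported, and at some time $x_{ia}\le\delta x_{i\beta_i}$ for all $i$ and all $a<\beta_i$, then all these $x_{ia}$ tend to zero.

(b) If no level above a profile $\beta$ has probability exceeding $\delta$, and $\dot z_k\ge0$ for a rung $k$ of user $i$, then $\theta_k<I_i(\beta)$.

*Proof:* (a) Against every profile that is at least $\beta$, level $\beta_i$ is strictly better than each lower level. While the inequalities hold, such profiles have probability $1-O(\delta)$. So the ratios $x_{ia}/x_{i\beta_i}$ decrease exponentially, and the inequalities persist.

(b) Otherwise $\theta_k>I_i(\beta)$, and $D_k(I_i)<0$ at every profile that is at most $\beta$. These profiles have probability $1-O(\delta)$, so $\dot z_k<0$. ∎

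## IV. CONVERGENCE FOR LARGE SPREADING GAIN

***Theorem 1:*** For $M\ge2$ and $1<\lambda\le\Lambda$ there is a constant $C_0=C_0(M,\lambda,\Lambda)$ with the following property. Consider any game (4) without ties such that, for all $i$ and $a$,

$$\lambda\le p_{i,a+1}/p_{ia}\le\Lambda,\qquad p_{im_i}/p_{i1}\le R,\qquad G\ge C_0\ln(2R).$$

There is an open set of interior starts, of full Lebesgue measure, from which (2) converges to a strict Nash equilibrium. From each such start, DSLPC-I is absorbed at that equilibrium with probability at least $1-e^{-\nu/b}$ for all small $b$. The constant $\nu>0$ depends on the game and the start.

Throughout this section, $C$ and $c$ denote positive constants depending only on $M,\lambda,\Lambda$. The letter $\nu$ denotes positive constants that may also depend on the game and the orbit. "Late" means after an orbit-dependent time. Taking $C_0$ large makes $\eta$ and $R^Me^{-c/\eta}$ as small as we need.

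***Definition 3:*** Along an interior orbit, rung $k$ is *rising* if $\liminf z_k/t>0$, *falling* if $\limsup z_k/t<0$, and *undecided* otherwise.

A level just below a rising rung, or just above a falling rung, has exponentially small probability.

### A. Drift Estimates

Fix an interior orbit, and let $S(t)=\mathbb ET$ and $\bar S=\limsup S$. Choose the unit of power so that $\bar S=1$. Then $T\ge1/R$ at every profile. Since $\eta\le1$, every profile satisfies

$$s_{ia_i}+I_i\ge1/R.\tag{6}$$

Let $\theta^*$ be the largest threshold of a rung that is not falling, or $0$ if there is none. Put

$$d(t)=\frac1t\int_0^t|1-S|,\qquad S_0=\frac1{10\Lambda^2},\qquad u_0=\frac{F(S_0/4)}{4\Lambda}.$$

Since $M\ge2$, we can fix $\theta_0\in(0,S_0/4]$ with $U(\theta_0,S_0/2)\le u_0/2$.

Call a level *relevant* if it is the user's lowest, or if the rung just below it has threshold at most $2$. Call it *low* if the rung just above it has threshold less than $\theta_0$.

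***Lemma 4:*** There is $K=K(M,\lambda,\Lambda)\ge1$ such that $\theta^*\le1+K\eta$, and at late times:

(a) if $S\ge S_0$ and $\theta_k\le S-K\eta$, then $\dot z_k\ge\nu$;

(b) if $1/2\le\theta_k\le2$ and $\theta_k\ge S+K\eta$, then $\dot z_k\le-\nu$;

(c) if $\theta_0\le\theta_k\le1-K(d+\eta)$, then $z_k\ge\nu t$;

(d) if $d\ge K\eta$ and $\theta_k\ge1-d/K$, then $z_k\le-\nu t$;

(e) if $S\ge S_0$, each low level has expected reward at least $\nu$ below that of every higher relevant level of the same user.

*Proof:* Suppose first that $\theta^*>2$, attained at rung $k$ of user $i$. Up to probability $o(1)$, each user either stays at its lowest level or uses only levels with $q\le\eta\Lambda\theta^*$. Hence $\operatorname{Var}I_i\le\eta\Lambda\theta^*+o(1)$, while $\mathbb EI_i\le2\theta^*/3$ at late times. Taylor's formula gives $\mathbb ED_k(I_i)\le\Delta_k(2/3)+C\eta<0$. So $k$ is falling, a contradiction.

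Thus $\theta^*\le2$, and irrelevant levels have probability $o(1)$. If user $i$ has more than one relevant level, they all satisfy $s\le2\Lambda$, that is, $q\le2\Lambda\eta$. For such a user, at late times,

$$|\mathbb EI_i-S|\le C\eta,\qquad \operatorname{Var}I_i\le C\eta.$$

Chebyshev's inequality gives $\Pr(I_i>2)\le C\eta$. Bernstein's inequality, applied conditionally on all levels being relevant, gives

$$\Pr(I_i<S_0/2)\le Ce^{-c/\eta}\quad\text{when }S\ge S_0.\tag{7}$$

Taylor's formula gives

$$|\mathbb ED_k(I_i)-D_k(S)|\le C\eta\quad\text{when }\theta_0\le\theta_k\le2.\tag{8}$$

For large $K$, Lemma 2 and (8) prove (b), and prove (a) when $\theta_k\ge\theta_0$. Part (b) implies $\theta^*\le1+K\eta$.

Now let $\theta_k<\theta_0$. If $D_k(I_i)>0$ at every profile, (a) is clear. Otherwise $\theta_k\ge I_i$ at some profile. Since also $\theta_k>s_{i1}$, (6) gives $\theta_k\ge1/(2R)$. With probability at least $1/2$ we have $I_i\in[S_0/2,2]$, and then $I_i/\theta_k\in[2,4R]$. Moreover $D_k(I_i)<0$ requires $I_i<S_0/2$. Lemma 2(c) and (7) yield

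$$\mathbb ED_k(I_i)\ge cR^{-M}-Ce^{-c/\eta}>0.$$

This completes (a).

For (c), integrate (8) and use the Lipschitz bound on $D_k$:

$$z_k/(\kappa_kt)\ge D_k(1)-C(d+\eta)\ge(cK-C)(d+\eta).$$

For (d), rungs with $\theta_k>2$ are falling. For the others, $1/\theta_k\in[1/2,1+c_0]$ if $K$ is large, because $d\le2$ at late times. Lemma 2(b) and $S\le1+o(1)$ give $D_k(S)\le D_k(1)-c|1-S|+o(1)$. Also $D_k(1)\le Cd/K$. Therefore

$$z_k/(\kappa_kt)\le Cd/K-cd+C\eta\le-cd/2.$$

For (e), let the two levels have values $s<s'$. If $s'\le S_0/2$, apply (a) to each rung between them. Otherwise $s'\in[S_0/2,2\Lambda]$, and $\Pr(I_i\le2)\ge1/2$ gives $\mathbb EU(s',I_i)\ge u_0$. On the other hand $s<\theta_0$, and $U\le2R$ by (6). So (7) gives

$$\mathbb EU(s,I_i)\le u_0/2+CRe^{-c/\eta}\le3u_0/4.\qquad∎$$

### B. Localization of Every Orbit

***Proposition 1:*** Along every interior orbit, all rungs with threshold below $(1-c_0/4)\bar S$ are rising. All rungs with threshold above $(1+c_0/4)\bar S$ are falling.

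*Proof:* Keep $\bar S=1$. Put $\epsilon=c_0/(12K)$ and $h=\epsilon/(4K)$. Take $\eta$ so small that $4K^3\eta\le h$ and $2\Lambda\eta<h$. The second assertion then follows from $\theta^*\le1+K\eta$. We prove the first in four parts.

*1) We have $\liminf d\le2K^2\eta$.*

If $\theta^*\ge1-2K\eta$, this follows from Lemma 4(d), since a rung with threshold $\theta^*$ is not falling.

Suppose that $\theta^*<1-2K\eta$. Delete all levels above rungs with threshold exceeding $\theta^*$, and renormalize. The resulting mean total power $\tilde S$ satisfies $\tilde S-S\to0$, and is an increasing function of the remaining $z_k$. By Lemma 4(a), it is nondecreasing at late times whenever $\tilde S\ge1-K\eta/2$. Since its upper limit is $1$, we get $S\to1$ and $d\to0$.

*2) If $t_0$ is late, $S(t_0)\ge1/2$, and $d\le2\epsilon$ on $[t_0,t_1]$, then $S>S_0$ on $[t_0,t_1]$.*

Call a level *middle* if the rung just above it has threshold in $[\theta_0,1/2]$. Call a relevant level *high* if it is neither low nor middle. Every user has a high level. If it has several, their values $s$ lie in $[1/(2\Lambda),2\Lambda]$. By Lemma 4(c), middle levels have probability $o(1)$ on $[t_0,t_1]$, uniformly as $t_0\to\infty$.

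Delete the middle and irrelevant levels, move each user's high mass to its lowest high level, and renormalize. The resulting mean total power $\hat S$ satisfies

$$S/(4\Lambda^2)-o(1)\le\hat S\le S+o(1).$$

While $S\ge S_0$, Lemma 4(e) shows that each modified distribution increases in the likelihood ratio order. So $\hat S$ is nondecreasing. At a first time with $S=S_0$ we would have $S\ge\hat S(t_0)-o(1)\ge1/(8\Lambda^2)-o(1)>S_0$, which is impossible.

*3) We have $\limsup d\le\epsilon$.*

Suppose not. By 1), there are arbitrarily late intervals $[t_0,t_1]$ with

$$d(t_0)=\epsilon,\qquad d\le\epsilon\text{ on }[t_0,t_1],\qquad d(t_1)\le3K^2\eta\le h.$$

Since $\dot d(t_0)\le0$, we have $|1-S(t_0)|\le\epsilon$. By 2), $S>S_0$ on the whole interval.

Let $t'\ge t_0$ be the first time with $S\ge1-2h$. Up to that time $d\ge2h$, so $t'<t_1$. As $t\,d(t)$ is nondecreasing, in fact $t_1\ge2t'$.

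Fix $\delta$ small, independently of the interval. Let $\beta_i$ be the highest level of user $i$ whose probability is at least $\delta$ at some time in $[t_0,t']$. For late $t_0$ it is relevant. Comparing with $S(t')$ gives, for small $\delta$,

$$T(\beta)\ge1-3h.\tag{9}$$

We claim that $\beta$ is supported and that all rungs below it have threshold at most $1-h$. Let $k=(i,\beta_i-1)$.

- If $\theta_k\le1-4h$, then $I_i(\beta)\ge1-3h-2\Lambda\eta>\theta_k$.
- If $\theta_k>1-4h$, Lemma 4(d) gives $z_k(t_0)\le-\nu t_0$. But $z_k\ge\ln\delta$ somewhere in $[t_0,t']$. So $\dot z_k>0$ at some time in $(t_0,t')$. At that time Lemma 3(b) gives $\theta_k<I_i(\beta)$, and Lemma 4(b) gives $\theta_k<S+K\eta\le1-h$.

This proves the claim.

Now take $a<\beta_i$. If $a$ is not low, Lemma 4(c) applies at time $t_1$ to every rung between $a$ and $\beta_i$, because $K(d(t_1)+\eta)\le h$. Hence $\ln(x_{i\beta_i}/x_{ia})\ge\nu t_1$ at time $t_1$. If $a$ is low, Lemma 4(e) shows that the same logarithm is at least $\ln\delta+\nu(t_1-t')\ge\ln\delta+\nu t_0$.

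For late $t_0$, Lemma 3(a) therefore applies at $t_1$. With (9) it gives $\liminf S\ge1-3h$. Then $\limsup d\le3h<\epsilon$, a contradiction.

*4) Conclusion.* By 3), eventually $d\le2\epsilon$. Applying 2) from a late time with $S\ge1/2$ shows that eventually $S>S_0$. Lemma 4(a) then makes all rungs with $\theta_k<\theta_0$ rising. Lemma 4(c) does the same for $\theta_0\le\theta_k\le1-3K\epsilon=1-c_0/4$. ∎

### C. Undecided Orbits Form a Null Set

The *type* of an orbit is its classification of the rungs as rising, falling or undecided. By Proposition 1 and Lemma 2(d), the rungs of each user consist, from the bottom, of rising rungs, at most one undecided rung, and falling rungs.

Fix a type that occurs and has an undecided rung. Let $A$ be the set of users having one. For $i\in A$, write $z_i,\theta_i,D_i,\kappa_i$ for the data of that rung, and $w_i$ for the difference of its two received powers. Put $y_i=L(z_i)$, where $L(z)=1/(1+e^{-z})$.

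Users outside $A$ converge exponentially to one level, and users in $A$ to a pair of levels. Hence every orbit of this type satisfies

$$\dot z_i=\Phi_i(y)+O(e^{-\nu t}),\qquad i\in A.\tag{10}$$

Here $\Phi_i(y)=\kappa_i\mathbb ED_i(I_i)$ is computed on the surviving levels, with each $j\in A$ using its upper level with probability $y_j$. The function $\Phi_i$ depends only on the type and does not involve $y_i$. It is nonzero at each vertex of $[0,1]^A$, since there are no ties.

Let $S(y)$ be the corresponding mean total power, and put

$$\Omega=\{y\in[0,1]^A:\ S(y)\le(1+c_0)\min_{i\in A}\theta_i\}.$$

This set is convex and closed under decreasing coordinates. By Proposition 1, every orbit of the type eventually stays in it. We claim that

$$\partial\Phi_i/\partial y_j\ge\nu>0\quad\text{on }\Omega,\text{ for }j\ne i.\tag{11}$$

Choose units so that $\bar S=1$ for one orbit of the type. Then $\theta_i\in[3/4,5/4]$, the surviving powers of users in $A$ are at most $2\Lambda\eta$, and $S(y)\ge S(\mathbf 1)/\Lambda\ge1/\Lambda$. Lemma 2(b) gives $D_i'(S(y))\ge c$ on $\Omega$. If $I^0$ is the interference of $i$ when $j$ uses its lower level, then

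$$\partial\Phi_i/\partial y_j=\kappa_i\int_0^{w_j}\mathbb ED_i'(I^0+\tau)\,d\tau.$$

Here $\mathbb E|I^0+\tau-S(y)|\le C\sqrt\eta$. Since $D_i'$ is Lipschitz, (11) follows.

***Lemma 5:*** Let $z,z'$ be two orbits of this type, and let $n\ge1$. Suppose that for $t\ge t_0$ both lie in $\Omega$ and have error at most $e^{-t/n}$ in (10). Then $z_i'(t_0)-z_i(t_0)<4ne^{-t_0/n}$ for some $i\in A$.

*Proof:* Suppose not, and let $g_i=z_i'-z_i$. While all $g_i\ge0$, (11) gives

$$\dot g_i\ge\nu\sum_{j\in A\setminus\{i\}}(y_j'-y_j)-2e^{-t/n}.$$

So the gaps stay at least $2ne^{-t_0/n}$, and each has a finite or infinite limit.

Suppose that $g_i$ has a finite limit. Then $y_j'-y_j$ is integrable for each $j\ne i$. Since $g_j$ is bounded below and $z_j$ is Lipschitz, this forces $|z_j|\to\infty$. So each such $y_j$ tends to $0$ or $1$, and $\dot z_i$ has a nonzero limit. This contradicts $i\in A$. Hence all gaps tend to infinity.

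We now insert a piecewise linear path $\psi$ between the two orbits. The path carries a label $e\in\{0,1\}^A$, with $e_i=1$ if $\psi_i>0$ and $e_i=0$ if $\psi_i<0$. Whenever some $i$ has $\psi_i=0$ and $(2e_i-1)\Phi_i(e)<0$, flip $e_i$, treating one user at a time. When no flip is available, let $\dot\psi=\Phi(e)$. These rules preserve the sign convention.

Let $I_i(e)$ be the interference at vertex $e$, and define

$$P(e)=\sum_{i<j}w_iw_je_ie_j+\sum_iw_i\,(I_i(\mathbf 0)-\theta_i)\,e_i.$$

Raising $e_i$ changes $P$ by $w_i(I_i(e)-\theta_i)$, which has the sign of $\Phi_i(e)$. So each flip strictly increases $P$. The path therefore has at most $2^{|A|}$ linear pieces.

On each piece, every coordinate has slope bounded away from zero. Since $|L(\psi_j)-e_j|\le\exp(-|\psi_j|)$, there is a constant $B$, independent of the starting point, such that

$$\int|\Phi_i(e(t))-\Phi_i(L(\psi(t)))|\,dt\le B\quad\text{for all }i\in A.$$

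Choose $t_1\ge t_0$ at which all gaps exceed $2B+2$ and $ne^{-t_1/n}<1$. Start $\psi$ at the midpoint of the two orbits. While $z\le\psi\le z'$ on $A$, the point $L(\psi)$ lies in $\Omega$. By (11), each of $z_i'-\psi_i$ and $\psi_i-z_i$ then falls below its initial value by less than $B+1$. Thus $z\le\psi\le z'$ forever.

But $\psi_i(t)/t$ has a nonzero limit. If it is positive, the rung of $i$ is rising for $z'$. If it is negative, that rung is falling for $z$. Both are contradictions. ∎

*Proof of Theorem 1:* For a type with undecided rungs, let $\mathcal B_n$ be the Borel set of starts of that type for which $|z(0)|\le n$ and the hypotheses of Lemma 5 hold for $t\ge n$.

At time $t\ge n$, the image of $\mathcal B_n$ lies in a ball of radius $O(t)$. By Lemma 5, it meets each line parallel to $(1,\dots,1)$ in a set of diameter $O(e^{-t/n})$. By Fubini's theorem its volume tends to zero. The flow preserves volume, so $\mathcal B_n$ is null. Countably many such sets cover all starts that have an undecided rung.

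Every other orbit converges to a profile $\mathbf a$, with rising rungs below it and falling rungs above it. Since $\dot z_k\to\kappa_kD_k(I_i(\mathbf a))$, each user's utility increases strictly up to $a_i$ and decreases strictly after it. So $\mathbf a$ is a strict Nash equilibrium. Strict equilibria are asymptotically stable under (2), so their basins are open. Lemma 1(c) completes the proof. ∎

## V. FAILURE WITH THREE USERS

***Theorem 2:*** For every sufficiently large $M$ there is a game (4) without ties, with three users, at most four levels each and $G=12\ln M$, that has the following property. From each start in a nonempty open set of interior starts, the solution of (2) does not converge. Moreover, with probability tending to one as $b\to0$, DSLPC-I is absorbed at a profile where some user could at least triple its utility.

Notation and constants in this section are independent of Section IV.

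### A. The Network

Take $h_i=1$, $\sigma^2=10$, a parameter $\varepsilon\in[0,1/20]$, and the following powers.

| User | Lower core level | Upper core level | Extra levels |
|---|---|---|---|
| 1 | 90 | $2430/(1+\varepsilon^2)$ | 18 |
| 2 | 360 | 480 | 90, 2000 |
| 3 | 80 | 480 | 5, 2000 |

We have $f(Gq/I)=(1-M^{-6q/I})^M$. As $M\to\infty$, this tends to $1$ if $6q>I$ (*success*) and to $0$ if $6q<I$ (*failure*). Equality occurs at no profile. Each threshold $\theta_{(i,a)}$ tends to $6q_{ia}$, so there are no ties for large $M$.

Level 18 succeeds against the powers $(90,5)$, whereas level 5 never succeeds. Hence the rewards converge, uniformly in $\varepsilon$, to a *limit game*. In it, a success pays $18/q$, $90/q$ and $80/q$ to users 1, 2 and 3, and a failure pays $0$.

At core profiles, success is determined as follows.

| User | Lower core level succeeds | Upper core level succeeds |
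|---|---|---|
| 1 | iff both others are lower | always |
| 2 | iff user 1 is lower | unless both others are upper |
| 3 | iff both others are lower | unless both others are upper |

At the all-lower core profile, user 2 would still succeed at power 90, which quadruples its limit reward. At every other core profile some user fails, and would succeed at its highest level. So for large $M$, **at every core profile some user can at least triple its utility**. It suffices to show that the algorithm loses its extra levels.

Let $v_i$ be the logarithm of the ratio of the probabilities of user $i$'s lower and upper core levels. Let $\chi$ be the sum of the probabilities of all extra levels. On $\chi=0$, (2) is an analytic, divergence-free system $\dot v=V(v)$ on $\mathbb R^3$. Denote its flow by $\phi_t$. With $y_i=L(v_i)$ and $\bar y_i=1-y_i$, the limit game gives

$$\begin{aligned}
\dot v_1&=\tfrac15\big(y_2y_3-\tfrac{1+\varepsilon^2}{27}\big),\\
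\dot v_2&=\tfrac14\big(y_1-\tfrac34(1-\bar y_1\bar y_3)\big),\\
\dot v_3&=y_1y_2-\tfrac16(1-\bar y_1\bar y_2).
\end{aligned}\tag{12}$$

For $\varepsilon=0$ there is a rest point $v^*$ at $y^*=(\frac14,\frac13,\frac19)$. In the coordinates $\xi_i=y_i^*\bar y_i^*(v_i-v_i^*)$, the linearization is

$$\dot\xi_1=\frac{\xi_2+3\xi_3}{240},\qquad \dot\xi_2=\frac{16\xi_1-27\xi_3}{864},\qquad \dot\xi_3=\frac{16\xi_1+9\xi_2}{729}.\tag{13}$$

Its eigenvalues are $0$ and $\pm\mathrm i\omega$, with $\omega^2=1/29160$. Fix an inner product in which it is skew-symmetric.

At $y^*$ the mean rewards of the three users are $\frac1{135}$, $\frac1{16}$ and $\frac1{12}$. Their extra levels earn strictly less: $0$ for user 1, $\frac1{36}$ and $\frac9{200}$ for user 2, and $0$ and $\frac1{25}$ for user 3.

By continuity, there are $\nu>0$, $\chi_0\in(0,\frac12)$ and a ball $\mathcal U$ about $v^*$ such that, for all small $\varepsilon$ and large $M$:

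- **(P1)** When $v\in\mathcal U$ and $\chi\le\chi_0$, every extra level earns at least $\nu$ less than its owner's mean reward.
- **(P2)** On $\mathcal U$, the symmetric part of $DV$ has norm at most $\nu/10$.

### B. A Stable Oscillation

We use the following theorem [18], [19]. *If an analytic area-preserving map of the plane has a fixed point with multipliers $e^{\pm2\pi\mathrm i\vartheta}$, where $\vartheta$ is Diophantine, then that point is Lyapunov stable.* No twist condition is required.

***Lemma 6:*** For every large $M$ there is an $\varepsilon$ such that (P1) and (P2) hold and $\phi_t$ has a nonconstant periodic orbit $\Gamma\subset\mathcal U$. The orbit $\Gamma$ has arbitrarily small open neighborhoods invariant under $\phi_t$ for all $t\in\mathbb R$.

*Proof:* We begin with (12). Let

$$Z=720\xi_1+288\xi_2-243\xi_3,$$

which equals $135v_1+64v_2-24v_3$ up to a constant. Direct expansion gives the exact identity

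$$\dot Z=Q(y-y^*)-\varepsilon^2,\qquad Q(\xi)=27\xi_2\xi_3+12\xi_1\xi_3-28\xi_1\xi_2.\tag{14}$$

Note that $y-y^*=\xi+O(|\xi|^2)$.

The kernel of (13) is spanned by $(27,-48,16)$, at which $Q=20736$ and $Z\ne0$. Let $\mathbf n$ be the kernel vector with $Z=1$, so that $\alpha=Q(\mathbf n)>0$.

The plane $Z=0$ is filled by ellipses of (13). Fix one solution $\mathbf c(\omega t)$ on such an ellipse, and let $\mu_{ij}$ be the average of $\xi_i\xi_j$ along it. Averaging $\xi_1\dot\xi_1$, $\xi_2\dot\xi_2$ and $\xi_2Z$ gives

$$\mu_{12}+3\mu_{13}=0,\qquad16\mu_{12}=27\mu_{23},\qquad80\mu_{12}+32\mu_{22}-27\mu_{23}=0.$$

Hence $(\mu_{12},\mu_{13},\mu_{23})=-\frac{\mu_{22}}{54}(27,-9,16)$. The average of $Q$ along the ellipse is therefore $\alpha'=8\mu_{22}>0$.

Write $\xi=\varepsilon(\zeta\mathbf n+\rho\,\mathbf c(\varphi))$, so that $(\zeta,\rho,\varphi)$ are cylindrical coordinates. On compact sets with $\rho>0$, we have $\dot\varphi=\omega+O(\varepsilon)$ and $(\dot\zeta,\dot\rho)=O(\varepsilon)$. The average over $\varphi$ of the coefficient of $\varepsilon$ in $(\dot\zeta,\dot\rho)$ is

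$$\Psi(\zeta,\rho)=(\alpha\zeta^2+\alpha'\rho^2-1,\ -\alpha\zeta\rho).\tag{15}$$

The first component comes from (14). For the second, the order-$\varepsilon$ field is quadratic plus constant. In its radial component, every term except the $\zeta\rho$ term is odd under $\varphi\mapsto\varphi+\pi$ and averages to zero. The field is divergence-free, which forces the remaining coefficient to be $-\alpha$.

The return map to the half-plane $\varphi=0$ is analytic in $(\zeta,\rho,\varepsilon)$ and equals $\mathrm{id}+(2\pi\varepsilon/\omega)\Psi+O(\varepsilon^2)$. The field $\Psi$ vanishes at $(0,1/\sqrt{\alpha'})$, with eigenvalues $\pm\mathrm i\sqrt{2\alpha}$. For small $\varepsilon>0$, the implicit function theorem gives a fixed point with multipliers

$$1\pm\mathrm i\,(2\pi\varepsilon/\omega)\sqrt{2\alpha}+O(\varepsilon^2).$$

The return map preserves the analytic area form given by the flux. So these nonreal multipliers lie on the unit circle.

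Fix a small $\varepsilon_1>0$. For $\varepsilon\in[\varepsilon_1,2\varepsilon_1]$ the periodic orbits lie in $\mathcal U$, and their rotation numbers at the two endpoints differ. As $M\to\infty$, the true core field converges to (12) with all derivatives, uniformly in $\varepsilon$. So for large $M$ the elliptic orbits persist, with a continuous and nonconstant rotation number.

Diophantine numbers are dense, so we may choose $\varepsilon$ to make the rotation number Diophantine. The quoted theorem, applied to the return map and its inverse, gives stability in both time directions. The union of the orbits through a small neighborhood of $\Gamma$ is then a small invariant neighborhood. ∎

### C. Loss of the Extra Levels

*Proof of Theorem 2:* Fix $M$ and $\varepsilon$ as in Lemma 6. Choose invariant neighborhoods $W_0\Subset W_1\Subset W_2\Subset W_3\subset\mathcal U$ of $\Gamma$, with no rest point in $W_3$. By (P2) and the variational equations, on $W_3$ and for $t\ge0$,

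$$\|D\phi_{-t}\|\le e^{\nu t/10},\qquad\|D^2\phi_{-t}\|\le Ce^{\nu t/5}.\tag{16}$$

Take an interior start with $v(0)\in W_0$ and $\chi(0)$ sufficiently small. Such starts form an open set.

While $v(t)\in W_2$, (P1) gives $\chi(t)\le\chi(0)e^{-\nu t}$. Since $\dot v=V(v)+O(\chi)$,

$$\frac{d}{dt}\phi_{-t}(v(t))=D\phi_{-t}\,(\dot v-V(v))=O\big(\chi(0)e^{-9\nu t/10}\big).$$

So $\phi_{-t}(v(t))$ stays in $W_1$, and by invariance so does $v(t)$. Thus $\chi\to0$ while $v$ remains in $W_1$. A limit of $v$ would be a rest point in $W_3$, so the orbit does not converge.

Now consider the algorithm. Fix a large $t_0$. By Lemma 1(b), with probability tending to one, at slot $\lfloor t_0/b\rfloor$ the normalization is final, $\chi\le e^{-\nu t_0}$, and $v$ lies in a compact subset of $W_2$ that does not depend on $t_0$. Condition on such a state and restart the slot count there.

Let $\tau$ be the first slot with $v(n)\notin W_2$ or $\chi(n)>\chi_0$. By (P1), for $n<\tau$,

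$$\mathbb E[\chi(n+1)\mid\mathcal F_n]\le(1-\nu b)\chi(n).\tag{17}$$

For $n<\tau$, the difference $\phi_{-b}(v(n+1))-v(n)$ is $O(b)$, with conditional mean $O(b\chi(n)+b^2)$. Put

$$Y_n=\phi_{-nb}(v(n)),\qquad n_b=\lceil2\ln(1/b)/(\nu b)\rceil.$$

Taylor's formula, (16), (17) and Doob's inequality give

$$\mathbb E\max_{n\le n_b\wedge\tau}|Y_n-Y_0|\le Ce^{-\nu t_0}\sum_{n\ge0}be^{-9\nu nb/10}+C\Sigma+C\sqrt\Sigma,$$

where $\Sigma=\sum_{n\le n_b}b^2e^{\nu nb/5}=O(b^{3/5})$. The right side is at most $Ce^{-\nu t_0}+o(1)$.

By invariance, $v(n)$ leaves $W_2$ only if $Y_n$ does. By (17), $\chi$ causes the stop with probability at most $e^{-\nu t_0}/\chi_0$. Therefore

$$\Pr(\tau\le n_b)\le Ce^{-\nu t_0}+o(1),\qquad\mathbb E[\chi(n_b);\ \tau>n_b]\le b^2.$$

Each slot in which no extra level is played multiplies $\chi$ by at most $1-br_{\min}$. So the conditional probability that an extra level is ever played from slot $n_b$ on is at most $\chi(n_b)/(br_{\min})$. On $\{\tau>n_b\}$ this contributes at most $b/r_{\min}$.

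Let $b\to0$ and then $t_0\to\infty$. By Lemma 1(a), the algorithm is absorbed at a core profile with probability tending to one. ∎

***Remark 1:*** If each user has its own receiver, any change in $G$ can be offset by rescaling the direct path gains. The game of Theorem 2 then occurs at every spreading gain. So Theorem 1 does not extend to arbitrary gain matrices.

## VI. CONCLUSION

In a static single cell without ties, a spreading gain logarithmic in the dynamic range makes DSLPC-I reliable from almost every start as the step size vanishes, for any number of users. Some condition on the gain is necessary: three users can oscillate until they have discarded levels without which no pure equilibrium can be played.

We have not computed $C_0$, and do not claim that it covers the parameters simulated in [1]. The exceptional null set may contain the uniform start, although any absolutely continuous perturbation of that start avoids it almost surely. The frame length in Theorem 2 is far beyond practical values. Whether the factor $\ln(2R)$ is needed, and what happens under fading, remain open.

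## APPENDIX: PROOF OF LEMMA 1

(a) Every normalized reward in (1) is at least $r_{\min}$. From any state, choose a most likely level of each user. The resulting profile is played forever with probability at least

$$\prod_i\prod_{l\ge0}\big(1-(1-1/m_i)(1-br_{\min})^l\big)>0.$$

This bound does not depend on the state, so Lévy's zero-one law gives (a).

(b) Up to slot $t/b$, every probability is at least $(1-b)^{t/b}$ times its initial value. Hence, for any fixed $\delta'\in(0,t)$, all profiles are played within $\delta'/b$ slots, except with probability exponentially small in $1/b$. These slots move the state by $O(\delta')$. Afterwards (1) is the Euler scheme for (2) plus martingale increments of size $O(b)$. With $\delta'$ small, the Azuma and Gronwall inequalities give (b).

(c) Let $\mathbf a$ be the equilibrium and put $\chi=\sum_i(1-X_{ia_i})$. Suppose that the normalization is final and $\chi\le\chi_0$, where $\chi_0<1$ is small. By strictness, the increment of $\chi$ has conditional mean at most $-\nu b\chi$. It has size $O(b)$ and conditional second moment $O(b^2\chi)$. So for small $c>0$, $e^{c\chi/b}$ is a supermartingale until $\chi$ exceeds $\chi_0$.

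By (b), the process reaches $\chi\le\chi_0/2$ with final normalization, except with exponentially small probability. From there it exceeds $\chi_0$ with probability at most $e^{-c\chi_0/(2b)}$. If it never does, (a) shows that it is absorbed at $\mathbf a$. ∎
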